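# Caged Robots: Limits of Computation-Free Aggregation for Sensor Arrays and Random Swarms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Steinberg and Solovey (2025) proved that memoryless differential-drive robots with one binary line-of-sight sensor cannot be guaranteed to aggregate. Two ways around this result suggest themselves: add sensors, or require success only from a random initial state. We study both for disc robots that neither slip nor push. First, no finite array of binary ray or cone sensors, centered on the robot and of unlimited range, admits an aggregating controller. This holds if the tolerance in the definition of aggregation is zero or small, and for every tolerance if all sensors have positive aperture. For small tolerance and a generic array, every controller fails on at most twelve robots, regardless of the number of sensors. Second, with the original sensor, $n$ robots placed uniformly at a fixed, sufficiently low density aggregate with probability $e^{-\Omega(n)}$, which is tight for positive tolerance. This covers every controller except those that advance when they see nothing and spin on the spot otherwise. Under arbitrarily small static wheel noise, it covers every controller.

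## I. Introduction

Minimalist swarm robotics asks how little an individual robot needs in order for a group to accomplish a task. A standard test case is aggregation, in which scattered robots must form one connected cluster.

The task is solvable under generous assumptions. Agathangelou et al. [1] gather any number of disc robots that measure the positions of the robots they see, know the size of the swarm, and agree on left and right. Barel et al. [2] gather point robots with a single binary half-plane sensor, using random headings and ignoring collisions.

Gauci et al. [3] considered much weaker robots. These are differential-drive discs without memory, whose wheel speeds depend only on whether another robot lies on the ray straight ahead. They proved that the sensor's range must be unlimited, and found a controller, $u_{prev}$, that performs well in experiments. Daymude et al. [4] showed that this controller can deadlock for $n\ge4$ robots. They also showed that widening the ray to a cone speeds up the approach to a static robot.

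Steinberg and Solovey [5] then proved that every controller for this sensor fails from some initial state, with a number of robots that depends on the controller. For a family of backward-circling controllers, they proved that failure has positive probability, although their lower bound on it tends to zero as $n$ grows. They left open whether their ring-shaped counterexamples survive perturbation, conjectured that impossibility persists under control noise and slippage for at least some controllers, and asked which capabilities the task requires.

**Contribution.** We keep the no-slip, no-push setting of [5], including its padding parameter $\rho$, and prove the following.

**(i)** For every array of $k$ binary ray or cone sensors, centered on the robot and of unlimited range, and for all sufficiently small $\rho\ge0$, every controller fails on $O(k^2)$ robots. For a generic array, it fails on ten or twelve (Theorem 1).

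**(ii)** If all these sensors have aperture at least $\beta>0$, then for every $\rho$, every controller fails for every $n$ above a threshold of order $1/\beta+\rho+1$ (Theorem 2).

**(iii)** With the single ray, a random swarm of fixed low density stays split into $\Omega(n)$ components forever, with probability $1-e^{-\Omega(n)}$ (Theorem 3). The exponent is optimal for $\rho>0$. One family of controllers is excluded, but the exclusion disappears under static wheel noise. This proves the conjecture of [5] for that form of noise.

**(iv)** For every single-ray controller, including the excluded ones, the nonaggregating states have positive measure once $n$ exceeds a constant depending only on $\rho$ (Corollary 1).

Our basic configuration combines the ring with a robot in its middle from [5] and the blocked pair from [4]. The new point is that a ring of *even* length remains opaque and jammed when small gaps open between its members. The jamming proof uses a stress, as in the rigidity theory of disc packings [6]. The counting argument in (iii) is in the spirit of Kesten's pattern theorem [7].

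## II. Preliminaries and Problem Definition

Robots are closed discs in the plane, and their radius is the unit of length. Robot $i$ has center $p_i$ and heading $\theta_i$. Write $h(\theta)=(\cos\theta,\sin\theta)$. A pair of wheel speeds is equivalent to an *action* $(v,\omega)$, which produces the free motion $\dot p=vh(\theta)$, $\dot\theta=\omega$. A state is *collision-free* if all centers are at least $2$ apart. It is *aggregated* if the discs of radius $1+\rho$ about the centers have a connected union.

The *silhouette* seen by robot $i$ is the set of directions in which a ray from $p_i$ meets another robot. A *sensor array* consists of closed arcs $S_1,\dots,S_k$ of bearings, measured from the heading. Sensor $j$ outputs $1$ if $\theta_i+S_j$ meets the silhouette, and $0$ otherwise. An arc that is a single point is a ray, and an arc of positive length is a cone. Thus an array can model a panoramic black-and-white camera of any resolution.

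A *controller* assigns an arbitrary action $(v_s,\omega_s)$ to each *reading* $s\in\{0,1\}^k$. We write $\mathbf 1$ for the all-ones reading. The *bimodal* controllers of [3]–[5] are the case $k=1$, $S_1=\{0\}$.

Like [5], we take it as given that each initial state has a well-defined trajectory. We use only two properties of trajectories.

**(M1) No slipping or pushing.** Trajectories are locally Lipschitz and collision-free. For almost every time,
$$(\dot p_i,\dot\theta_i)=\sum_s\lambda_s\,\big(v_sh(\theta_i),\omega_s\big),\qquad \lambda_s\ge0,\quad \sum_s\lambda_s\le1,$$
where $s$ ranges over the readings that robot $i$ has in states arbitrarily close to the current one. Mixing readings allows chattering at the edge of a silhouette [8]. A total weight below $1$ allows a blocked robot to stall. As in the deadlocks of [4], [5], a stalled robot neither slides nor turns.

**(M2) Symmetry and locality.** The map from initial states to trajectories commutes with rigid motions and with relabeling identical robots. Moreover, suppose that during $[0,T]$ a group touches no other robot, and that in all states near the trajectory, deleting the other robots changes none of the group's readings. Then during $[0,T]$ the group moves as it would alone.

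Section V uses only (M1). We address two relaxations of the problem posed in [5].

**Problem 1.** Find a sensor array and a controller such that, for every $n\ge2$, every collision-free initial state eventually aggregates.

**Problem 2.** Find a bimodal controller under which a uniformly random initial state of fixed density aggregates with probability bounded away from zero as $n\to\infty$.

## III. A cage with gaps

For an even $m\ge10$, put
$$R_m=\frac1{\sin(\pi/m)},\qquad \gamma=\frac{2\pi}3-\frac\pi m>\frac\pi2 .$$
The *cage* has $m$ *walls*, with nominal centers $q_j=R_mh(2\pi j/m)$, and two *prisoners*, with nominal centers $q_{m+1}=(1,0)$ and $q_{m+2}=(-1,0)$. Consecutive walls touch, and so do the prisoners. Let $e_i=q_i/\|q_i\|$ be the outward direction at $q_i$, and let $\Pi$ be the polygon spanned by the wall centers.

The nominal prisoner centers are at distance $(R_m-1)\cos(\pi/m)$ from the boundary of $\Pi$. We will require
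$$(R_m-1)\cos(\pi/m)>2+2\rho. \tag{1}$$
For any $\rho$, this holds for large $m$. If $\rho\le0.06$, which includes the value $1/20$ used in the experiments of [5], it holds for all $m\ge10$.

**Lemma 1 (Opacity).** *For every $\eta\in(0,\pi/6)$ there is $\varepsilon>0$ with the following property. Suppose that the only robots are the walls, with or without the prisoners, and that each center is less than $\varepsilon$ from its nominal position. Then the silhouette seen by a prisoner is the whole circle. The silhouette seen by wall $j$ is a single closed arc around $-e_j$, whose endpoints are within $\eta$ of the two directions at angle $\gamma$ from $-e_j$.*

*Proof.* Consider the nominal positions first. Take a ray from some $q_i$ that enters the interior of $\Pi$. We claim that it meets the interior of a wall other than robot $i$.

The ray leaves $\Pi$ through an edge not incident to $q_i$. Every point of that edge except its midpoint is interior to one of the two walls at its ends. A ray through the midpoint also enters one of these walls, unless it runs along their common tangent. That tangent passes through the origin. Since $m$ is even, both of its halves have polar angles that are odd multiples of $\pi/m$. Every $q_i$ has a polar angle that is an even multiple of $\pi/m$, so the tangent misses $q_i$. This proves the claim.

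From wall $j$, the directions that enter $\Pi$ are those at angle less than $\pi/2-\pi/m$ from $-e_j$. Each adjacent wall extends the covered range by $\pi/6$. Hence every direction at angle less than $\gamma$ from $-e_j$ meets the interior of another wall.

Meeting the interior of a disc is an open condition on the direction and the positions. By compactness, for small $\varepsilon$, all directions from a prisoner remain covered, and so do all directions within $\gamma-\eta$ of $-e_j$ from wall $j$.

Conversely, seen from $q_j$, every other nominal center is within angle $\pi/2-\pi/m$ of $-e_j$ and at distance at least $2$. For small $\varepsilon$, the arc subtended by each other robot therefore lies within $\gamma+\eta$ of $-e_j$. It also contains the direction of that robot's center, which is within $\gamma-\eta$ of $-e_j$. The union of these arcs is thus a single closed arc with the stated endpoints. $\square$

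The next lemma applies to any group of robots with nominal centers $q_i$. Choose positive weights $w_{ab}$ on some pairs with $\|q_a-q_b\|=2$, and put
$$\Phi(p)=\sum w_{ab}\|p_a-p_b\|,\qquad g_i=\nabla_{p_i}\Phi(q).$$
Some robots of the group are designated as *tracked* and are given nominal headings. The group is *$\varepsilon$-near* if all its centers, and the headings of its tracked robots, are less than $\varepsilon$ from their nominal values.

**Lemma 2 (Jamming).** *For all $\sigma,\kappa,\varepsilon>0$ there is $\delta>0$ with the following property. Suppose that on an interval starting at time $0$, at almost every time at which the group is $\varepsilon$-near,*
$$\dot p_i\cdot g_i\le-\sigma\|\dot p_i\|\ \text{ for all } i,\qquad |\dot\theta_i|\le\kappa\|\dot p_i\|\ \text{ for tracked } i. \tag{2}$$
*If the group starts $\delta$-near, it remains $\varepsilon$-near throughout the interval. If it starts at the nominal values, no center or tracked heading changes.*

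*Proof.* By decreasing $\varepsilon$, we may assume that $\|\nabla_{p_i}\Phi-g_i\|\le\sigma/2$ in all $\varepsilon$-near states. Let $L(t)$ be the total distance traveled by the group. As long as the group is $\varepsilon$-near, (2) gives $\dot\Phi\le-(\sigma/2)\dot L$.

Since robots cannot overlap, $\Phi\ge\Phi(q)$ at all times. Initially, $\Phi\le\Phi(q)+2\delta\sum w_{ab}$. Therefore
$$L(t)\le\frac{4\delta}{\sigma}\sum w_{ab}.$$
Each center stays within $\delta+L(t)$ of its nominal value, and each tracked heading stays within $\delta+\kappa L(t)$. For small $\delta$, both bounds are below $\varepsilon/2$, so the group never ceases to be $\varepsilon$-near. From a nominal start, the same estimate gives $L\equiv0$. $\square$

For the cage, we take $\Phi$ to be the perimeter of $\Pi$ plus the distance between the prisoners. Then $g_j=2\sin(\pi/m)e_j$ for a wall, and $g_i=e_i$ for a prisoner. The first condition in (2) says that any translation points inward, with a margin.

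**Lemma 3 (Separation).** *Assume (1), and let $\varepsilon$ be sufficiently small. Suppose that the cage stays $\varepsilon$-near and that initially no other robot has its center in $\Pi$. Then at all times both prisoners are farther than $2+2\rho$ from every robot other than each other.*

*Proof.* The edges of $\Pi$ stay shorter than $4$, so every boundary point is less than $2$ from a wall center. No other center can therefore cross the boundary. By (1) and continuity, the prisoner centers stay inside $\Pi$, farther than $2+2\rho$ from its boundary. $\square$

## IV. Impossibility of aggregation for sensor arrays

With $k$ sensors there are $2^k$ modes, so a case analysis by type of motion, as in [5], is no longer practical. We use a dichotomy instead. A controller that moves a nearly closed ring inward can jam it around the prisoners. A controller that never does so cannot close the ring.

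Let $B$ be the set of endpoints of the arcs $S_j$. Call $m$ *resonant* if, modulo $2\pi$, either $2\gamma=b-b'$ for some $b,b'\in B$, or $B$ contains one of the four angles $\pm\pi/2\pm\gamma$. For example, $m=10$ is resonant only if two endpoints are exactly $156^\circ$ apart, or an endpoint has bearing $\pm12^\circ$ or $\pm168^\circ$.

**Theorem 1.** *Every array of $k$ sensors has a nonresonant even $m$ with $10\le m\le4k^2+2k+10$. For each nonresonant even $m\ge10$, there is $\rho_0>0$, depending only on the array and $m$, such that for $0\le\rho\le\rho_0$ every controller has a nonaggregating initial state with $m$ or $m+2$ robots.*

*Proof.* The angle $\gamma$ is strictly increasing in $m$ and lies in $(\pi/2,2\pi/3)$. Each unordered pair of endpoints therefore makes at most one $m$ resonant. The four angles $\pm\pi/2\pm\gamma$ range over disjoint intervals, so each single endpoint also makes at most one $m$ resonant. There are thus at most $\binom{2k}2+2k=2k^2+k$ resonant values, which proves the first assertion.

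Fix a nonresonant $m$, and let $\rho\le0.06$. For a closed arc $I$ of bearings, let $s(I)$ be the reading produced by the silhouette $I$. Moving an endpoint of $I$ within an interval disjoint from $B$ does not change $s(I)$, because a sensor that meets such an interval contains all of it.

Put $I_\varphi=[\varphi-\gamma,\varphi+\gamma]$. This is the silhouette seen by a nominal wall for which the inward direction has bearing $\varphi$. For that wall, the action $(v,\omega)$ has inward velocity $v\cos\varphi$. Call $\varphi$ *regular* if neither endpoint of $I_\varphi$ is in $B$.

**Case 1: $v_{s(I_\varphi)}\cos\varphi>0$ for some regular $\varphi$.** Take a cage in which the walls are tracked, each with the inward direction at bearing $\varphi$. By Lemma 1 and regularity, in all sufficiently near states each wall reads $s(I_\varphi)$ and each prisoner reads $\mathbf 1$. By (M1), the walls satisfy (2) for suitable $\sigma$ and $\kappa$.

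If $v_{\mathbf 1}=0$, the prisoners do not translate, and we leave them untracked. Otherwise we track them, with nominal heading vectors $-\operatorname{sgn}(v_{\mathbf 1})e_i$. Either way they satisfy (2). By Lemmas 2 and 3, these $m+2$ robots never aggregate.

**Case 2: $v_{s(I_\varphi)}\cos\varphi\le0$ for every regular $\varphi$.** Choose $\eta\in(0,\pi/24)$ such that, modulo $2\pi$, the angle $2\gamma$ is farther than $6\eta$ from all differences $b-b'$, and the angles $\pm\pi/2\pm\gamma$ are farther than $6\eta$ from $B$. We claim that, for every $\varphi$ and every arc $I$ whose endpoints are within $\eta$ of the corresponding endpoints of $I_\varphi$,
$$v_{s(I)}\cos\varphi\le0. \tag{3}$$

Suppose first that $\varphi$ is within $3\eta$ of some $\varphi_0\in\{\pm\pi/2\}$. Then every $\varphi'$ within $3\eta$ of $\varphi_0$ is regular and has $s(I_{\varphi'})=s(I)$. The cosine takes both signs on this range, so $v_{s(I)}=0$.

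Otherwise, the cosine has constant sign within $3\eta$ of $\varphi$. The two points $\varphi\pm\gamma$ cannot both be within $3\eta$ of $B$. Suppose that $\varphi-\gamma$ is not; the other case is symmetric. Extend the upper end of $I$ by less than $\eta$, to a point $c\notin B$. A sufficiently small extension preserves the reading, since the sensors that miss $I$ are at positive distance from it.

Put $\varphi'=c-\gamma$, so that $|\varphi'-\varphi|<2\eta$. Both $\varphi'-\gamma$ and the lower end of $I$ lie within $2\eta$ of $\varphi-\gamma$, in an interval disjoint from $B$. Hence $\varphi'$ is regular and $s(I_{\varphi'})=s(I)$. Since $\cos\varphi'$ and $\cos\varphi$ have the same sign, (3) follows.

Now take $\varepsilon$ from Lemma 1, applied with $\eta/2$. Place $m$ robots on a circle of radius $R_m+\varepsilon/2$, with positions and headings invariant under rotation by $2\pi/m$. By (M2), they always form a regular polygon about the origin, of some radius $R(t)\ge R_m$.

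Whenever $R(t)<R_m+\varepsilon$, Lemma 1 applies in a rotated frame to the current state and to all states close to it. Every reading $s$ that occurs in (M1) then satisfies $v_s\cos\varphi\le0$ by (3), where $\varphi$ is the current bearing of the origin. At almost all such times,
$$\dot R=-\sum_s\lambda_sv_s\cos\varphi\ge0 .$$
Consequently $R(t)\ge R_m+\varepsilon/2$ forever, and all centers stay at least $2+\varepsilon/R_m$ apart.

Both cases give nonaggregation for $\rho\le\rho_0:=\min\{0.06,\varepsilon/(4R_m)\}$. The constants $\eta$ and $\varepsilon$ of Case 2 do not depend on the controller. $\square$

A physical sensor has positive aperture. For such sensors the padding can be arbitrary, because the walls can be made unable to detect the prisoners however the ring moves.

**Theorem 2.** *Suppose that every arc $S_j$ has length at least $\beta>0$. For every $\rho\ge0$, every controller and every*
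$$n>2+\max\{12/\beta,\ 12+8\rho\},$$
*some initial state of $n$ robots does not aggregate.*

*Proof.* Let $m=n-2$, which may now be odd. Let $Z$ be the closed set of collision-free states in which the $m$ walls form a regular polygon about the origin, with headings invariant under rotation by $2\pi/m$, and the prisoners are at $(\pm1,0)$. If $v_{\mathbf 1}\ne0$, we also require the prisoners to have heading vectors $-\operatorname{sgn}(v_{\mathbf 1})e_i$. We establish three facts about every state in $Z$.

First, the polygon has apothem $a\ge\cot(\pi/m)\ge m/4>3+2\rho$. The prisoners are therefore farther than $2+2\rho$ from the walls, and the state is not aggregated.

Second, an edge has length $2a\tan(\pi/m)\le8a/m$, and its distance from a prisoner center is at least $a-1\ge2a/3$. It therefore subtends an angle of at most $12/m<\beta$. Every sensor of a prisoner contains the direction of a wall center, so both prisoners read $\mathbf 1$.

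Third, seen from a wall, the other wall centers divide the interior angle of the polygon into sectors of width $\pi/m<\beta$. The prisoners lie strictly inside this angle. A sensor that meets a prisoner is too wide to fit in one sector, so it also meets a wall center. Deleting the prisoners thus changes no wall's reading.

These facts rest on strict inequalities, so they hold on an open set $O\supset Z$. Start from a state in $Z$. As long as the trajectory is in $O$, the walls move as they would alone and keep their symmetry, by (M2). The prisoners also stay in place. This is immediate if $v_{\mathbf 1}=0$. Otherwise it follows from Lemma 2, with both prisoners tracked and $\Phi$ equal to their distance.

Hence the trajectory stays in $Z$ as long as it stays in $O$. Since $Z$ is closed and $O$ is open, it never leaves $Z$. $\square$

**Discussion.** The last proof uses the absence of memory only to conclude that a prisoner with a constant reading has a constant action. It therefore also applies to deterministic robots with unlimited memory and computation, started in a common internal state, provided that they change their wheel speeds only when their reading changes.

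## V. Prevalence of nonaggregating states

We return to bimodal controllers $(v_0,\omega_0,v_1,\omega_1)$ and now allow different robots to use different controllers. Fix $\rho\ge0$, and let $m\ge10$ be the least even integer satisfying (1). Put $N=m+2$ and $\ell=2R_m+5$. For $\rho\le0.06$ we have $N=12$.

The controllers that we must treat separately form the set
$$E=\{v_0>0,\ v_1=0,\ \omega_1\ne0\}.$$
This set contains neither $u_{prev}$ nor the two controllers proposed in [5]. Its complement is covered by the following countably many *classes*, where $\kappa=1,2,\dots$:
$$U_0=\{v_1=0,\ v_0\le0\},\qquad U_\kappa^\pm=\{\pm v_1\ge0,\ |\omega_1|\le\kappa|v_1|\}.$$
For each class there is an open set of cages that no outside robots can break.

**Lemma 4.** *For each class there are nominal headings and a $\delta\in(0,1/2)$ with the following property. Suppose that $N$ robots with controllers in that class start within $\delta$ of the nominal cage, in both position and heading, and that no other center is in $\Pi$. Then, however the other robots move, the prisoners are always farther than $2+2\rho$ from all robots other than each other.*

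*Proof.* Let $\xi=(\gamma-\pi/2)/3$. Choose $\varepsilon\le\xi/2$ small enough for Lemma 3, and for Lemma 1 with $\eta=\xi$. Additional robots can only enlarge a silhouette. So, while the cage is $\varepsilon$-near, the prisoners read $1$, and wall $j$ reads $1$ whenever its heading is within $\pi/2+2\xi$ of $-e_j$. We verify (2) for each class.

**Class $U_0$.** No robot is tracked, and the nominal headings are arbitrary. The prisoners do not translate. Wall $j$ can translate only when the reading $0$ occurs in (M1), which forces $h(\theta_j)\cdot e_j\ge\sin2\xi$. Since $v_0\le0$, we get $\dot p_j\cdot e_j\le-\|\dot p_j\|\sin2\xi$.

**Class $U_\kappa^+$.** All robots are tracked, with nominal heading vectors $-e_i$. In every $\varepsilon$-near state they read $1$, and any translation is within angle $\varepsilon$ of $-e_i$. The definition of the class gives $|\dot\theta_i|\le\kappa\|\dot p_i\|$.

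**Class $U_\kappa^-$.** All robots are tracked. The prisoners have nominal heading vectors $e_i$. Wall $j$ has a nominal heading at angle $\pi/2+\xi$ from $-e_j$. In every $\varepsilon$-near state all robots read $1$ and have $h(\theta_i)\cdot e_i\ge\sin(\xi/2)$. They can only translate backward, so $\dot p_i\cdot e_i\le-\|\dot p_i\|\sin(\xi/2)$. Again $|\dot\theta_i|\le\kappa\|\dot p_i\|$.

In each case, Lemmas 2 and 3 finish the proof. $\square$

**Theorem 3.** *Let $\mu$ be a probability distribution on bimodal controllers with $\mu(E)<1$. There is $c>0$, depending only on $\mu$ and $\rho$, such that the following holds. Draw the controllers of $n$ robots independently from $\mu$. Independently, draw the initial state uniformly from the collision-free states with centers in a square of area $W\ge4\ell^2n$. Put*
$$\tau=\big\lfloor c\,n\,(n/W)^{N-1}\big\rfloor .$$
*With probability at least $1-e^{-\tau}$, the union of the padded discs has at least $\tau+2$ components at all times.*

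*If $\rho>0$, the probability of aggregation is also at least $(c'n/W)^n$, where $c'>0$ depends only on $\rho$. In particular, it is $e^{-\Theta(n)}$ when $W/n$ is fixed.*

*Proof.* Choose a class $U^*$ with $\mu(U^*)>0$, and take $\delta$ from Lemma 4. Describe each robot by its center, heading and controller. Let $\nu$ be the product of area measure on the square, the uniform probability measure on headings, and $\mu$. Its total mass is $W$. The random swarm has the law of $\nu^n$ restricted to the set $F$ of collision-free states and normalized.

**Cells and slots.** Place a grid of $\lfloor\sqrt W/\ell\rfloor^2$ disjoint cells of side $\ell$ in the square. Put $\delta'=\delta/(R_m+2)$. In each cell, using its center as the origin, define $N$ *slots*. A robot occupies slot $i$ if:

- its center is less than $\delta'$ from $(1+\delta')q_i$;
- its heading is less than $\delta$ from the nominal heading; and
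- its controller is in $U^*$.

Each slot has measure $\alpha=\delta'^2\delta\,\mu(U^*)\le1$. Robots in different slots do not overlap. Their centers are within $\delta$ of the nominal cage and at least $2$ from the boundary of the cell.

Call a cell *caged* if it contains exactly $N$ centers, with one robot in each slot. Let $K$ be the number of caged cells. By Lemma 4, there are at least $K+1$ components at all times. It suffices to bound the probability of $G=\{x\in F:K(x)\le\tau\}$.

Set
$$c=\frac{\alpha^N}{e\,2^{2N+4}\,\ell^2}.$$
We may assume $\tau\ge1$. Since $\tau\le cn$, we have $N\tau\le n/2$, and in particular $n\ge4$. There are then at least $W/(2\ell^2)$ cells, and in any state at least $W/(4\ell^2)\ge n$ of them contain no center.

**Inserting cages.** Given $x\in G$, make three choices: a set $T$ of $\tau$ empty cells, distinct robots for the $N\tau$ slots of these cells, and new values for these robots in their slots. Using $\binom M\tau\ge(M/\tau)^\tau$, the total measure of $x$ together with these choices is at least
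$$\nu^n(G)\Big(\frac{W}{4\ell^2\tau}\Big)^{\tau}\Big(\frac n2\Big)^{N\tau}\alpha^{N\tau}. \tag{4}$$

Moving the chosen robots to their new values produces a state $y\in F$. Record $y$, the set $T$, and the old values of the moved robots. This record determines the original data, since the moved robots are the occupants of the slots of $T$. For fixed $T$ and fixed labels, passing to the record only permutes coordinates, so it preserves measure.

Every caged cell of $y$ belongs to $T$, was caged in $x$, or has lost a robot. Hence $K(y)\le(N+2)\tau$. Since all cells of $T$ are caged in $y$, there are at most $2^{(N+2)\tau}$ possibilities for $T$ given $y$. The old values have measure at most $W^{N\tau}$. Thus (4) is at most $\nu^n(F)\,2^{(N+2)\tau}W^{N\tau}$, and
$$\frac{\nu^n(G)}{\nu^n(F)}\le\left(\frac{2^{2N+4}\ell^2}{\alpha^N}\cdot\frac{\tau W^{N-1}}{n^N}\right)^{\tau}\le e^{-\tau}.$$

**The lower bound.** Let $\rho'=\min\{\rho,1\}>0$. Choose $n$ points that form a connected part of a square grid of spacing $2+\rho'$, at distance at least $1$ from the boundary of the square. The square has side at least $2\ell\sqrt n$, so there is room for them. Any state with one center within $\rho'/2$ of each point is collision-free and already aggregated. Such states have probability at least
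$$n!\left(\frac{\pi\rho'^2}{4W}\right)^n\ge\left(\frac{\pi\rho'^2}{4e}\cdot\frac nW\right)^n. \qquad\square$$

Taking $\mu$ to be a point mass shows that no controller outside $E$ solves Problem 2 at these densities. Next, take *any* bimodal controller, and perturb each robot's wheel speeds once, by independent errors with a continuous distribution. This is static noise of the kind simulated in [5]. Then $v_1\ne0$ almost surely, so $\mu(E)=0$ and Theorem 3 applies, however small the errors are.

For noiseless controllers in $E$, we prove only that failure has positive probability. This is enough to settle the nonsingularity question of [5] for all controller types.

**Corollary 1.** *For every bimodal controller and every $n\ge N$, the nonaggregating initial states contain a nonempty open subset of the state space.*

*Proof.* For a controller outside $E$, put $N$ robots in the slots of a cage and the remaining robots anywhere outside it, and apply Lemma 4.

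For a controller in $E$, arrange the robots on the $x$-axis in two rows, each with at least two robots. Consecutive centers within a row are $2$ apart, and the rows are more than $2+2\rho$ apart. Track all robots. The leftmost robot of each row has nominal heading $\pi/4$, and the others have nominal heading $3\pi/4$. Each heading line passes at distance at least $\sqrt2$ from all other centers, so every robot reads $0$ in all sufficiently near states.

Give the $j$th consecutive pair from the left in each row the weight $2^{-j}$. Then $g_i$ points left for the leftmost robot of a row, and right for all the others. Since $v_0>0$, condition (2) holds. By Lemma 2, the rows stay apart from every sufficiently near initial state. Dilating the nominal positions slightly shows that these states include a nonempty open set. $\square$

**Discussion.** Theorem 3 also forces the probability of aggregation to zero at vanishing densities, as long as $W=o(n^{N/(N-1)})$. Its constant $c$ is extremely small. The theorem is therefore asymptotic, and it does not conflict with the experimental success reported in [3].

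## VI. Future Work

Two gaps remain within the model. Theorem 1 needs small padding, and Theorem 2 needs positive aperture, so general arrays containing exact rays are not covered for large $\rho$. Also, we do not know whether a noiseless controller in $E$ can solve Problem 2. Our cage does not handle these controllers, because a wall that faces outward and sees nothing drives away. Collisions that transfer momentum are outside our model, so the slippage part of the conjecture in [5] remains open as well.

The proofs also indicate where a positive result could come from. In Theorem 2, the prisoners cannot distinguish a nearby robot from a distant one, and their constant reading never prompts a change of action. Depth sensing and a timer each remove one of these limitations. It would be interesting to determine whether a fixed number of binary sensors, some of them of finite range, suffices to aggregate every swarm without memory.

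## References

[1] C. Agathangelou, C. Georgiou, and M. Mavronicolas, "A distributed algorithm for gathering many fat mobile robots in the plane," in *ACM Symposium on Principles of Distributed Computing*, 2013. arXiv:1209.3904.

[2] A. Barel, T. Dagès, R. Manor, and A. M. Bruckstein, "Probabilistic gathering of agents with simple sensors," *SIAM Journal on Applied Mathematics*, vol. 81, no. 2, pp. 620–640, 2021.

[3] M. Gauci, J. Chen, W. Li, T. J. Dodd, and R. Groß, "Self-organized aggregation without computation," *International Journal of Robotics Research*, vol. 33, no. 8, pp. 1145–1161, 2014.

[4] J. J. Daymude, N. C. Harasha, A. W. Richa, and R. Yiu, "Deadlock and noise in self-organized aggregation without computation," in *International Symposium on Stabilization, Safety, and Security of Distributed Systems*, 2021, pp. 51–65.

[5] R. Steinberg and K. Solovey, "Impossibility of self-organized aggregation without computation," arXiv:2501.00390, 2025.

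[6] R. Connelly, "Rigid circle and sphere packings. Part I: Finite packings," *Structural Topology*, vol. 14, pp. 43–60, 1988.

[7] H. Kesten, "On the number of self-avoiding walks," *Journal of Mathematical Physics*, vol. 4, pp. 960–969, 1963.

[8] A. F. Filippov, *Differential Equations with Discontinuous Righthand Sides*. Kluwer, 1988.
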